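# Learning monotone Boolean functions on attribute noise with unknown factors—The sample size is $2^{\Theta(n)}$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider learning under the uniform distribution when each attribute, and the label, is flipped with its own unknown probability. If these noise factors are known and bounded away from $1/2$, monotone functions of $n$ variables can be learned to any fixed accuracy from $2^{O(\sqrt n\log n)}$ examples. We determine what happens when the learner has only an upper bound on the factors. First, every monotone function is uniquely determined by its noisy examples, and $2^{O(n)}$ examples identify it exactly. Without monotonicity, uniqueness fails already for 16 variables. Second, there is a constant noise factor below $1/2$ for which $\Omega(2^{0.49n})$ examples are necessary, even for error rate $1/5$ and with no classification noise. The two targets that give this bound are close to two different single variables. Their power spectra decay exponentially, so with known noise factors they can be learned to any fixed accuracy in polynomial time.

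*Keywords:* Learning, Monotone Boolean functions, Attribute noise, Classification noise, Sample complexity

## 1. Introduction

Linial et al. [8] learned $AC^0$ under the uniform distribution by estimating the Fourier coefficients of low frequency. Bshouty and Tamon [2] showed that the same method learns all monotone functions in subexponential time. Bshouty et al. [1] then adapted the method to attribute and classification noise. Such noise multiplies each Fourier coefficient by a number depending on the noise factors, and a learner who knows the factors can divide this number out.

Ohtsuki and Tomita [11] and Miyata et al. [9] asked whether this knowledge is needed. In their model, all attributes and the label share one noise factor. Since the total power of a Boolean function is 1, the loss of power reveals that factor. The algorithm of [11] needs only an upper bound on it, and the procedure of [9] estimates the upper bound as well. As noted in [9], the property of the target used by this approach is the concentration of its power spectrum on low frequencies.

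If each attribute has its own factor, one equation for the total power cannot determine all the unknowns. Goldman and Sloan [5] proved that such noise can make learning impossible, whereas Decatur and Gennaro [4] learned conjunctions and $k$-DNF when the factors are given. Cheraghchi et al. [3] extended the impossibility to learners that output a short list of hypotheses. The lower bounds in [3,5] use specially chosen, non-uniform distributions of the attributes. Under the uniform distribution, Jackson [7] obtained weak learning of linear threshold functions with unknown attribute noise. To our knowledge, it was open whether monotone functions can be learned at all with unknown, unequal factors, and if so at what cost.

This paper answers both questions. We show that monotonicity, or more generally unateness, makes the target identifiable, and that $2^{O(n)}$ examples suffice (Section 5). Our main result is a matching lower bound of $2^{\Omega(n)}$ (Section 6). We construct two monotone functions, close to two different variables, whose noisy examples have statistical distance at most $2^{-0.49n}$. Their power above frequency $k$ is $O(2^{-k/16})$, independently of $n$. Thus, once the factors may differ, spectral concentration and identifiability together still do not permit learning from subexponentially many examples.

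The lower bound uses a noise factor that is independent of $n$ but close to $1/2$. We do not prove it for small noise factors.

## 2. Definitions

A Boolean function is a map $f:\{-1,1\}^n\to\{-1,1\}$. Vectors are ordered and multiplied coordinatewise. A function is *monotone* if $x\le x'$ implies $f(x)\le f(x')$. It is *unate* if it becomes monotone when some of its variables are negated. It has *depth* at most $k$ if a decision tree of depth $k$ computes it. Every Boolean function has depth at most $n$.

Probabilities and measures on the cube refer to the uniform distribution. Two functions are *$\epsilon$-close* if they differ with probability at most $\epsilon$. A class is learned with error $\epsilon$ and confidence $1-\delta$ if, for every target in the class, the learner outputs an $\epsilon$-close hypothesis with probability at least $1-\delta$. We count examples, and we place no restriction on the running time or on the form of the hypothesis.

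## 3. Fourier transformation of monotone functions

We identify a real function $p$ on the cube with its multilinear polynomial
$$p(x)=\sum_{S}\hat p(S)x^S,\qquad x^S=\prod_{i\in S}x_i .$$
This allows us to differentiate $p$ and to evaluate it at any real point. We call $|S|$ the frequency of $S$, and we put $\|p\|=\sum_S|\hat p(S)|$. This norm does not increase when we take a partial derivative, fix a variable to $\pm1$, or multiply a variable by a number in $[0,1]$.

We use the following standard facts; see [10].

- A Boolean function $f$ of depth at most $k$ has degree at most $k$ and at most $4^k$ nonzero coefficients. Each coefficient is an integer multiple of $2^{-k}$, and $\|f\|\le 2^k$.
- If $f$ is monotone and Boolean, then $\partial_if$ takes values in $\{0,1\}$ on the cube. Hence a unate $f$ depends on $x_i$ exactly when $\hat f(\{i\})\ne0$, and the sign of this coefficient gives the direction of the dependence.

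For comparison with our bounds, recall that a monotone Boolean function satisfies $\sum_{|S|>k}\hat f(S)^2\le\sqrt n/k$ [2].

## 4. Learning with unknown noise factors

### 4.1. Noise model

An example $\langle x,f(x)\rangle$ is drawn with $x$ uniform. Then $x_i$ is flipped with probability $\eta_i$ and the label is flipped with probability $\eta_0$, all independently, where $0\le\eta_i<1/2$. We write $\rho_i=1-2\eta_i$ and call $\rho=(\rho_0,\dots,\rho_n)$ the *noise vector*. It is *$\tau$-bounded* if every $\rho_i\ge\tau$, where $0<\tau\le1$. The learner is given $\tau$ but not $\rho$.

**Lemma 1** (cf. Bshouty et al. [1]). *In a noisy example $\langle z,b\rangle$, the vector $z$ is uniform, and the conditional expectation of $b$ given $z$ is*
$$H_{f,\rho}(z)=\rho_0\,f(\rho_1z_1,\dots,\rho_nz_n).$$

Indeed, given $z$, the original bits are independent with means $\rho_iz_i$. It follows that single examples from $(f,\rho)$ and $(g,\rho')$ have statistical distance $\frac12\mathbf E|H_{f,\rho}-H_{g,\rho'}|$.

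### 4.2. Learning when the factors are known

Suppose that $f$ has power at most $\epsilon/2$ above frequency $k$. A learner who knows $\rho$ estimates the coefficients of $H_{f,\rho}$ up to frequency $k$, divides each by $\rho_0\prod_{i\in S}\rho_i$, and outputs the sign of the resulting polynomial [1]. For fixed $\epsilon$, $\delta$ and $\tau$, this takes $n^{O(k)}$ examples and time. For monotone functions the bound is $2^{O(\sqrt n\log n)}$.

### 4.3. Two obstacles when the factors are unknown

The following examples explain our assumptions. They are not used in later proofs.

First, general functions are not identifiable. We use the bent function $q(v)=v_1v_2+v_3v_4$ on $\mathbb F_2^4$ [12], for which $\sum_v(-1)^{q(v)+s\cdot v}=4e_s$ with $e_s=\pm1$. Take 16 variables $x_v$ and put $A_s=\{v:q(v)+s\cdot v=1\}$, so that $|A_s|=8-2e_s$. Define
$$f=\sum_s\frac{e_s}{4}\,x^{A_s},\qquad g=\sum_s\Big(\frac{e_s}{4}-\frac18\Big)x^{A_s}.$$
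With $u=\sum_{v:x_v=-1}v$, we have $x^{A_s}=x^{A_0}(-1)^{s\cdot u}$. Thus $f=x^{A_0}(-1)^{q(u)}$, and $g$ is obtained by negating $f$ where $u=0$. Both are Boolean, and they differ with probability $1/16$. For $\lambda=3^{-1/4}$, comparing coefficients at frequencies 6 and 10 gives $g(\lambda x)=(\lambda^6/2)f(x)$. So $g$ with one common attribute noise factor produces exactly the same examples as $f$ with classification noise. In particular, the result of [9] for $AC^0$ does not extend to separate unknown factors for the attributes and the label.

Second, the bound $\tau$ is needed even for monotone targets. The target $x_1$ with $\rho_0=1$ and $\rho_1=1/2$ gives $H=z_1/2$. The majority of $x_1,x_2,x_3$ with noise vector $(1,1,s,s)$ gives a function $H$ that tends to $z_1/2$ as $s\to0$. These targets differ with probability $1/4$. A learner with error below $1/8$ and confidence $2/3$ succeeds on the first target with probability at least $0.6$ within some finite number of examples. For small $s$, it therefore fails on the second with probability above $1/2$.

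## 5. Method for identifying a monotone function

### 5.1. Identification idea

Suppose that two monotone functions $f$ and $g$ explain the same examples. Let $x$ be the attributes that are noisier in the first explanation, and $y$ those that are noisier in the second. Noise turns a nonzero nonnegative function into a strictly positive one. Applying this to derivatives, we find that $f=1$ whenever $x=\mathbf 1$, and $g=-1$ whenever $y=-\mathbf 1$. These are polynomial identities, so they also hold outside the cube, where they contradict each other. The following theorem is a quantitative form of this argument.

**Theorem 1.** *Let $k\ge1$ and $Q=(4/\tau)^{k+1}$. Let $f\ne g$ be unate Boolean functions of depth at most $k$, and let $\rho,\rho'$ be $\tau$-bounded. Then some Fourier coefficient of $H_{f,\rho}-H_{g,\rho'}$, of frequency at most $k$, exceeds $Q^{-8}$ in absolute value.*

**Proof.** For $c,\lambda_1,\dots,\lambda_n\in[\tau,1/\tau]$, put
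$$\Delta=\|c\,f(\lambda x)-g(x)\|.$$
Every nonzero coefficient of $cf(\lambda x)$ or of $g$ has absolute value at least $\tau^{k+1}2^{-k}>1/Q$. Therefore, with $\operatorname{sign}0=0$,
$$\Delta\le 1/Q\quad\Longrightarrow\quad \operatorname{sign}\hat f(S)=\operatorname{sign}\hat g(S)\ \text{ for all }S. \tag{1}$$
We first treat the case in which each $\lambda_i$ equals 1 or is separated from 1.

**Lemma 2.** *Let $f,g$ be monotone Boolean functions of depth at most $k$, and let $0<\theta\le1$. Suppose that each $\lambda_i$ satisfies $\lambda_i=1$ or $|\ln\lambda_i|\ge\theta$. If $\Delta\le\theta/Q^2$, then $f=g$.*

**Proof of Lemma 2.** Fixing the variables with $\lambda_i=1$ to values $\pm1$ preserves all the assumptions, so we may suppose that there are no such variables. By (1), $f$ and $g$ depend on the same variables, and we discard the others. If at most one variable remains, (1) gives $f=g$. We assume that at least two remain and derive a contradiction.

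Let $A=\{i:\lambda_i<1\}$ and $B=\{i:\lambda_i>1\}$, and write inputs as $z=(x,y)$ accordingly. Put $a_i=\min(1,\lambda_i)$ and $b_i=\min(1,1/\lambda_i)$. Since $a=\lambda b$, we have $\|cf(az)-g(bz)\|\le\Delta$. Hence, for every $i$ and every $z$ with coordinates in $[-1,1]$,
$$\big|c\,a_i(\partial_if)(az)-b_i(\partial_ig)(bz)\big|\le\Delta. \tag{2}$$

We claim that for every $i$ and all $\pm1$ vectors $x,y$,
$$(\partial_if)(0,y)>0\qquad\text{and}\qquad(\partial_ig)(x,0)>0. \tag{3}$$
Put $\phi(y)=(\partial_if)(0,y)$ and $\psi(y)=b_i(\partial_ig)(0,by)$. By (2), $|ca_i\phi-\psi|\le\Delta$. The values of $\phi$ are nonnegative multiples of $2^{-k}$, and their mean $\hat f(\{i\})$ is positive. Moreover,
$$\psi(y)=b_i\sum_{v\in\{-1,1\}^B}(\partial_ig)(0,v)\prod_{j\in B}\frac{1+b_jy_jv_j}{2}$$
is a sum of nonnegative terms. If $y'$ differs from $y$ only in coordinate $j$, it follows that
$$\psi(y')\ge\frac{1-b_j}{1+b_j}\,\psi(y)\ge\tanh(\theta/2)\,\psi(y)\ge\frac\theta3\,\psi(y).$$
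If $\phi$ vanished somewhere, there would be neighbours $y,y'$ with $\phi(y)\ge2^{-k}$ and $\phi(y')=0$. Then $\psi(y)\ge\tau^22^{-k}-\Delta\ge1/Q$, while $\psi(y')\le\theta/Q^2$. This is impossible because $Q\ge16$. The second inequality of (3) follows in the same way from (2) at $z=(x,0)$, with the roles of $f$ and $g$ exchanged.

If $A$ is empty, (3) says that $\partial_if=1$ on the whole cube, so $f$ is a single variable. This was excluded. Likewise, $B$ is not empty.

Now apply (3) with some $i\in A$. For every $y$, the monotone function $f(\cdot,y)$ is not constant, so $f(\mathbf 1,y)=1$. With some $i\in B$, we similarly obtain $g(x,-\mathbf 1)=-1$ for every $x$. By multilinearity, these identities hold for all real $y$ and $x$. At the point $z$ with $z_i=1/\lambda_i$ on $A$ and $z_i=-1$ on $B$, we get
$$c\,f(\lambda z)-g(z)=c+1>1.$$
But all $|z_i|\le1/\tau$, so the left side is at most $\tau^{-k}\Delta<1$. This is a contradiction. □

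We return to Theorem 1. Suppose that all coefficients of $H_{f,\rho}-H_{g,\rho'}$ are at most $Q^{-8}$ in absolute value. Take $c=\rho_0/\rho_0'$ and $\lambda_i=\rho_i/\rho_i'$. Dividing the coefficient of $S$ by $\rho_0'\prod_{i\in S}\rho_i'$ gives
$$\Delta\le2\cdot4^k\tau^{-k-1}Q^{-8}\le Q^{-7}.$$
By (1), after negating some variables and discarding others, $f$ and $g$ are both monotone and depend on every variable.

Let $u_i=\ln\lambda_i$. The coefficients of frequency 1 give
$$\left|\ln c+u_i-\ln\frac{\hat g(\{i\})}{\hat f(\{i\})}\right|\le2^{k+1}\Delta\le\tfrac12Q^{-6}.$$
Thus each difference $u_i-u_j$ is within $Q^{-6}$ of the logarithm of a ratio of two integers in $[1,4^k]$. Such a logarithm is either 0 or at least $4^{-k}\ge4/Q$ in absolute value.

If all $|u_i|\ge Q^{-5}$, Lemma 2 applies with $\theta=Q^{-5}$. Otherwise some $|u_j|<Q^{-5}$, and then every $i$ satisfies $|u_i|\le2Q^{-5}$ or $|u_i|\ge1/Q$. Replace $\lambda_i$ by 1 for all $i$ of the first kind. This changes each coefficient of $cf(\lambda x)$ by a relative amount at most $4kQ^{-5}$. Since $\|cf(\lambda x)\|\le2^k+1$, the new value of $\Delta$ is at most
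$$Q^{-7}+4k(2^k+1)Q^{-5}\le Q^{-3},$$
and Lemma 2 applies with $\theta=1/Q$. In both cases $f=g$, contrary to assumption. □

### 5.2. Procedure for identifying the target

Let $M\le\min(2^n,(n+1)^k)$ be the number of sets $S$ with $|S|\le k$.

**Identification procedure** $(k,\tau,\delta)$:

**Step 1.** Request $m=\lceil8Q^{16}\ln(2M/\delta)\rceil$ noisy examples $\langle z,b\rangle$.

**Step 2.** For each $|S|\le k$, let $c_S$ be the sample mean of $b\,z^S$.

**Step 3.** Output any unate $g$ of depth at most $k$ for which some $\tau$-bounded $\rho'$ satisfies $|\hat H_{g,\rho'}(S)-c_S|\le Q^{-8}/2$ for all $|S|\le k$.

**Theorem 2.** *If the target $f$ is unate of depth at most $k$ and the noise vector is $\tau$-bounded, the procedure outputs $f$ with probability at least $1-\delta$.*

**Proof.** By Hoeffding's inequality [6], the mean of $m$ independent $\pm1$ variables deviates from its expectation by more than $\gamma$ with probability at most $2e^{-m\gamma^2/2}$. So, with probability at least $1-\delta$, every $c_S$ is within $Q^{-8}/2$ of $\hat H_{f,\rho}(S)$. Then $f$ passes the test in Step 3, and by Theorem 1 no other function does. □

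For fixed $\tau$ and $\delta$, the choice $k=n$ identifies every unate function from $2^{O(n)}$ examples. For depth $O(\log n)$, polynomially many examples suffice.

## 6. Method for constructing nearly indistinguishable functions

We now show that the exponentially small separation in Theorem 1 really occurs.

**Theorem 3.** *There is a constant $\tau_0>0$ with the following property. For every $0<\tau\le\tau_0$ and all sufficiently large $n$, there are monotone Boolean functions $f,g$ of $n$ variables and noise vectors $\rho,\rho'$, with $\rho_0=\rho_0'=1$ and all other entries in $\{\tau,1\}$, such that:*

*(A) $f$ and $g$ are $1/100$-close to two different variables;*

*(B) $|H_{f,\rho}-H_{g,\rho'}|\le2^{-0.49n}$ everywhere on the cube;*

*(C) for every integer $d\ge1$, each of $f$ and $g$ is $6\cdot2^{-d/4}$-close to a monotone Boolean function of depth at most $4d$, and so has power at most $24\cdot2^{-d/4}$ above frequency $4d$.*

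The proof occupies Sections 6.1–6.4.

### 6.1. Construction idea

We use two blocks of variables $x,y\in\{-1,1\}^N$, and we build a monotone function $F(x,y)$ with values in $\{0,1\}$. The first target is $F(x,y)$ with noise on $x$. The second is $F(y,x)$ with noise on $y$. For a multilinear polynomial $p$, define
$$\mathcal Dp(x,y)=p(\tau x,y)-p(\tau y,x).$$
We need $\mathcal DF$ to be exponentially small. Write $p\equiv p'$ if $\mathcal Dp=\mathcal Dp'$. Since $\mathcal D(x^Sy^T)=\tau^{|S|}(x^Sy^T-x^Ty^S)$, we have
$$1\equiv0,\qquad x^Sy^T\equiv-\tau^{|S|-|T|}x^Ty^S. \tag{4}$$

By (4), a term of high frequency in $x$ and low frequency in $y$ can be cancelled by a much smaller term. We start from a function close to $\bar x_1$, where $\bar v=(1+v)/2$. It has many small regions on which any monotone function can be inserted, and the indicator of each region is nearly constant at low frequencies. An insertion then cancels an unwanted term. The errors that it leaves are small or have high frequency in $x$, so they are cheaper to cancel in turn.

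The ingredients have familiar sources. Values on an antichain can be chosen freely in a monotone function, random monotone constructions appear in Talagrand [13], and the repeated cancellation is successive approximation as in the proof of the open mapping theorem.

We fix the constants in the following order. Let $\beta=1/100$ and $\kappa=\beta^2/10$, and choose $r\in(0,1)$ with $(1+r)^2\le2^{\beta^2/8}$. Next choose an integer $d_0$ that is large enough for Lemma 4 below and satisfies
$$6\cdot2^{-(d_0-1)/4}\le\tfrac1{100},\qquad 2^{\kappa d_0}\ge32/r^2,\qquad2^{\beta d_0}\ge48/r. \tag{5}$$
Finally choose $\tau_0$ so that every $\tau\le\tau_0$ satisfies
$$4(4\tau)^\kappa\le2^{-d_0-1},\qquad2\tau^\beta\le r,\qquad8\tau^\kappa/r^2\le\tfrac1{32}. \tag{6}$$
In particular, $4\tau\le2^{-d_0}$ and $\tau\le1/8$. None of these constants depends on $n$.

Put $s_d=\lceil\beta d\rceil$ and $\ell_d=d+s_d\le2d$. Let $d_1=\lfloor n/2.02\rfloor-1$ and $N=\ell_{d_1}$. Then $2N\le n$, and any remaining variables are unused. For a function $p$ of $x$, define
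$$[p]=\sum_U|\hat p(U)|^\beta r^{|U|}.$$
Since $\beta\le1$, we have $[p+p']\le[p]+[p']$.

### 6.2. A monotone function with free regions

For each *level* $d=d_0,\dots,d_1$, we take $4^{s_d}$ *slots*. A slot of level $d$ consists of $2^{s_d}$ *keys*, which are strings in $\{-1,1\}^{\ell_d}$. Repeated strings count as separate keys. All keys are placed in one list, with higher levels first.

We compare $x$ with a key $u$ through the prefix of $x$ that has the same length as $u$. We say that $x$ *meets* $u$ if this prefix is $\ge u$ or $\le u$. Define $F_0(x)$ as follows.

- If $x$ meets no key, then $F_0(x)=\bar x_1$.
- Otherwise, let $u$ be the first key that $x$ meets. Then $F_0(x)=1$ if the prefix is strictly above $u$, and $F_0(x)=0$ if it is not.

The *region* $R$ of a slot consists of those $x$ whose first met key belongs to the slot and equals the prefix of $x$. The regions are disjoint, and $F_0$ vanishes on them.

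**Lemma 3.** *If a monotone $\{0,1\}$-valued function $\varphi_R(x,y)$ is placed in each slot, then*
$$F(x,y)=F_0(x)+\sum_R1_R(x)\,\varphi_R(x,y) \tag{7}$$
*is monotone and $\{0,1\}$-valued. In particular, $F_0$ is monotone.*

**Proof.** Start with $\bar x_1$ and add the keys from the end of the list to its beginning. Adding a key $u$ changes the current function $G$ into the function that equals 1 if the prefix is strictly above $u$, 0 if it is strictly below $u$, $\varphi_R$ if it equals $u$, and $G$ otherwise.

Let $(x,y)\le(x',y')$. If the prefix of $x$ is strictly below $u$, or that of $x'$ is strictly above $u$, the new values are in the correct order. In all other cases, both prefixes equal $u$ or both are incomparable with $u$. Then the monotonicity of $\varphi_R$ or of $G$ applies. □

Random keys have the following properties. The proof is in the Appendix.

**Lemma 4.** *If $d_0$ is sufficiently large, then for every $d_1\ge d_0$ the keys can be chosen so that:*

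*(i) the set $Z_d$ of points meeting a key of level $d$ has measure at most $2^{-d/4}$;*

*(ii) $[F_0]\le3$;*

*(iii) if $0<w\le2^{-d_0}$, and $R_d$ $(d\in I)$ are regions of distinct levels $d$ with $2^{-d}\le w$, then $J=\sum_{d\in I}(1_{R_d}-2^{-d})$ satisfies*
$$\max_U|\hat J(U)|\le w^{1+\kappa},\qquad[J]\le w^{\beta+\kappa}.$$

We fix such keys once and for all. From now on, only the contents of the slots change.

### 6.3. Cancellation of one term

A *request* is a pair $(w,\varphi)$, where $w>0$ and $\varphi$ is monotone and $\{0,1\}$-valued. It asks that $w\varphi$ be added to $F$. Each request is assigned one of two types.

- **Type X.** Here $\varphi=\bar x_i$ for some $i$, and $w\le2^{-d_0}$. The *cost* is $w^\beta$.
- **Type Y, of width $k\ge1$.** Here $\varphi$ depends on at most $k$ of the $x$ variables and at most $k$ of the $y$ variables, and $w\le4\tau^k$. The *cost* is $(w/\tau)^\beta$.

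Every request has $w\le2^{-d_0}$ and cost at least $w^\beta$.

A *term* is a nonzero, nonconstant expression $t=a\,x^Sy^T$. We put
$$e(t)=\max(|S|-|T|,0),\qquad k(t)=|T|+e(t),\qquad\sigma(t)=|a|\tau^{e(t)}.$$
Thus $k(t)=\max(|S|,|T|)$. The term is *admissible* if $|a|\le\tau^{|T|}$ and at least one of the following holds:

(a) $k(t)\ge2$;

(b) $|a|\le2^{-d_0-1}\tau^{|T|}$;

(c) $t=ax_i$ with $a>0$.

**Lemma 5.** *For every admissible term $t$, there are finitely many requests $(w_j,\varphi_j)$ with $t+\sum_jw_j\varphi_j\equiv0$ and total cost at most $8k(t)\,(\sigma(t)/\tau)^\beta$.*

**Proof.** Write $k=k(t)$ and $\sigma=\sigma(t)$, and note that $\sigma\le\tau^k$. By (4),
$$-x_i\equiv2\tau\,\bar y_i,\qquad-y_i\equiv(2/\tau)\,\bar x_i. \tag{8}$$
In case (c), the single request $(2\sigma,\bar y_i)$ of type Y and width 1 suffices.

In the other cases, (4) gives $-t\equiv\sigma\chi$, where $\chi$ is plus or minus a monomial with at most $k$ variables from each block. Let $V$ be its set of variables. The function $P=\frac14(\chi+\sum_{v\in V}v)$ increases by 0 or 1 when one variable is raised from $-1$ to $1$. Hence $P=P(-\mathbf 1)+\sum_{j=1}^{|V|}\varphi_j$, where $\varphi_j$ is the monotone indicator of $P-P(-\mathbf 1)\ge j$. Using (8), we obtain
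$$-t\equiv\sum_{j=1}^{|V|}4\sigma\,\varphi_j+\sum_{x_i\in V}2\tau\sigma\,\bar y_i+\sum_{y_i\in V}\frac{2\sigma}{\tau}\,\bar x_i .$$
The first two sums consist of requests of type Y and width $k$. The last consists of requests of type X, because $2\sigma/\tau\le2\tau\le2^{-d_0}$ in case (a), and $2\sigma/\tau\le2^{-d_0}\tau^{k-1}$ in case (b). There are at most $4k$ requests, each of cost at most $(4\sigma/\tau)^\beta\le2(\sigma/\tau)^\beta$. □

We record a special case. For an admissible term $ax^S$ without $y$ variables, the inequalities $|S|\le2^{|S|-1}$ and $2\tau^\beta\le r$ bound the cost by
$$8|S|\,|a|^\beta\tau^{\beta(|S|-1)}\le8|a|^\beta r^{|S|-1}. \tag{9}$$

### 6.4. Procedure for filling the slots

Throughout the procedure, $F$ is given by (7), and an unused slot contains the zero function.

**Filling procedure:**

**Step 1.** Mark all slots unused. Apply Lemma 5 to each term in the Fourier expansion of $F_0$, and put the resulting requests in a queue.

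**Step 2.** While the queue is not empty, remove a request $(w,\varphi)$ and *serve* it as follows.

- **2.1** By binary expansion, write $w=\sum_{d\in I}2^{-d}+w'$, where $I\subseteq\{d_0,\dots,d_1\}$ and $0\le w'<2^{-d_1}$.
- **2.2** For each $d\in I$, place $\varphi$ in an unused slot of level $d$, with region $R_d$. This adds $(w-w')\varphi+J\varphi$ to $F$, where $J=\sum_{d\in I}(1_{R_d}-2^{-d})$.
- **2.3** Multiply out the Fourier expansions of $J$ and $\varphi$, using $x_i^2=1$ but without collecting equal monomials. Discard the constant products. Apply Lemma 5 to every remaining term, and add the resulting requests to the queue. These are the *children* of $(w,\varphi)$.

**Step 3.** Output $F$.

The terms in Step 1 are admissible. Their coefficients are at most 1 in absolute value, those of frequency at least 2 satisfy (a), and the linear ones satisfy (c) because $F_0$ is monotone. By (9) and Lemma 4(ii), the initial requests have total cost at most $24/r$.

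**Lemma 6.** *All terms in Step 2.3 are admissible. The total cost of the children of a request is at most half the cost of that request.*

**Proof.** Let $t=ax^Sy^T$ be the product of $\hat J(U)x^U$ with one summand in the expansion of $\varphi$. By Lemma 4(iii), $|a|\le|\hat J(U)|\le w^{1+\kappa}$.

Suppose first that the request has type X. Then $T=\emptyset$, and $|a|\le2^{-d_0-\kappa d_0}\le2^{-d_0-1}$, so (b) holds. Each $U$ gives at most two terms, and both have $|S|\ge|U|-1$. By (9), Lemma 4(iii) and (5), the children cost at most
$$16\sum_U|\hat J(U)|^\beta r^{|U|-2}\le16r^{-2}w^{\beta+\kappa}\le\tfrac12w^\beta .$$

Suppose next that the request has type Y and width $k$. Then $|T|\le k$, and (6) gives
$$|a|\le4\tau^k(4\tau)^\kappa\le2^{-d_0-1}\tau^{|T|},$$
so (b) holds again. Put $e=e(t)$. Since $|S|\ge|U|-k$, we have $e\ge|U|-2k$. Also $k(t)\le k+e\le2^{k+e}$. By Lemma 5, the requests arising from $t$ cost at most
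$$8\cdot2^k(2\tau^\beta)^e\,\tau^{-\beta}|\hat J(U)|^\beta\le8\cdot2^k\,r^{|U|-2k}\,\tau^{-\beta}|\hat J(U)|^\beta .$$
The expansion of $\varphi$ has at most $4^k$ summands. Summing over these and over $U$, and using $w^\kappa\le2\tau^{\kappa k}$, we bound the cost of the children by
$$8\Big(\frac8{r^2}\Big)^k\tau^{-\beta}w^{\beta+\kappa}\le16\Big(\frac{8\tau^\kappa}{r^2}\Big)^k\Big(\frac w\tau\Big)^\beta\le\frac12\Big(\frac w\tau\Big)^\beta .$$
The last step uses (6). □

**Proof of Theorem 3.** We first show that the procedure can be carried out and halts. By Lemma 6, the total cost falls by at least half from each generation of requests to the next. So at every moment, the requests created so far satisfy
$$\sum w^\beta\le48/r. \tag{10}$$
A request uses at most one slot of level $d$, and it does so only if $w\ge2^{-d}$. By (10) and (5), the number of such requests is at most $(48/r)2^{\beta d}\le2^{2\beta d}\le4^{s_d}$. Hence Step 2.2 always finds an unused slot.

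By the same count, boundedly many requests have $w\ge2^{-d_1}$, and each has finitely many children. All other requests have $I=\emptyset$ and no children. Therefore the procedure halts. Its output $F$ is monotone by Lemma 3.

Put $f(x,y)=2F(x,y)-1$ and $g(x,y)=f(y,x)$. Let $\rho$ equal $\tau$ on the block $x$, let $\rho'$ equal $\tau$ on the block $y$, and let all other entries be 1. Then $H_{f,\rho}-H_{g,\rho'}=2\mathcal DF$.

We prove point (B). After Step 1, and after each execution of Steps 2.1–2.3,
$$F+\sum_{\text{queued}}w\varphi+\sum_{\text{served}}w'\varphi\equiv0 .$$
This holds initially by Lemma 5. Serving a request changes the left side by $J\varphi$ plus the weighted sum of its children, and this change is $\equiv0$ by Lemma 5. At the end, the queue is empty. For $\{0,1\}$-valued $\varphi$ we have $|\mathcal D\varphi|\le1$ on the cube, and $w'\le\min(w,2^{-d_1})$. Hence (10) gives
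$$|\mathcal DF|\le\sum w'\le2^{-(1-\beta)d_1}\sum w^\beta\le\frac{48}r\,2^{-0.99d_1}.$$
Since $0.99/2.02>0.49$, point (B) follows for large $n$.

We turn to points (A) and (C). Delete all keys of levels above $d$, and keep the contents of the other slots. The resulting function $F^{(d)}$ is monotone by Lemma 3. It agrees with $F$ outside $\bigcup_{j>d}Z_j$, a set of measure at most $\sum_{j>d}2^{-j/4}\le6\cdot2^{-d/4}$. For $d=d_0-1$ we have $F^{(d)}=\bar x_1$. By (5), $f$ is therefore $1/100$-close to $x_1$, and $g$ is $1/100$-close to $y_1$. This is (A).

To evaluate $F^{(d)}$, we read at most $\ell_d\le2d$ initial bits of $x$, and then the variables of at most one slot content. A content of type X has one variable. A content of type Y and width $k$, in a slot of level at most $d$, satisfies $2^{-d}\le w\le4\tau^k\le2^{-k}$, so it has at most $2d$ variables. Thus $F^{(d)}$ has depth, and hence degree, at most $4d$. The power of $f$ above frequency $4d$ is then at most $\mathbf E(2F-2F^{(d)})^2\le24\cdot2^{-d/4}$. The same holds for $g$ by symmetry. This is (C). □

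### 6.5. Combination of the upper and lower bounds

**Theorem 4.** *Fix $0<\tau\le\tau_0$ and $0\le\epsilon\le1/5$. The number of examples needed to learn monotone functions of $n$ variables with error $\epsilon$ and confidence $2/3$, under an unknown $\tau$-bounded noise vector, is $2^{\Theta(n)}$. The lower bound is $\Omega(2^{0.49n})$. It holds without classification noise, and for targets satisfying point (C) of Theorem 3.*

**Proof.** The upper bound is Theorem 2 with $k=n$.

For the lower bound, take $(f,\rho)$ and $(g,\rho')$ from Theorem 3. By (A), $f$ and $g$ differ with probability at least $0.48$, so no hypothesis is $1/5$-close to both. The event that the hypothesis is $1/5$-close to $f$ must therefore have probability at least $2/3$ under $(f,\rho)$ and at most $1/3$ under $(g,\rho')$. By Lemma 1 and (B), samples of size $m$ from the two sources have statistical distance at most $\frac m2\,2^{-0.49n}$. Hence $m\ge\frac23\,2^{0.49n}$. □

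If the noise vector is disclosed, the algorithm of Section 4.2 learns every target satisfying (C) in time $n^{O(\log(1/\epsilon))}$. For this class and fixed $\epsilon>0$, knowledge of the noise factors thus makes the difference between polynomial time and exponentially many examples.

## 7. Conclusion

Monotone functions remain identifiable when every attribute and the label have their own unknown noise factor. However, for a sufficiently large constant bound on the factors, the required sample size is $2^{\Theta(n)}$, compared with $2^{O(\sqrt n\log n)}$ when the factors are known. The lower bound persists for targets whose power spectra decay exponentially. Spectral concentration can therefore replace prior knowledge of a single common factor, as in [9], but not of unequal factors.

Two questions remain open. The first is whether the lower bound holds when all noise factors are below a small constant. The second is whether monotone functions in $AC^0$ can be learned from quasi-polynomially many examples with unknown factors. Our functions satisfy the spectral bounds known for $AC^0$, but we have not shown that they have small circuits.

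## Appendix

**Proof of Lemma 4.** Choose all keys independently and uniformly. A uniform $x$ meets an independent random key of level $j$ with probability at most $2(3/4)^j$. There are $8^{s_j}\le8\cdot2^{0.03j}$ keys of level $j$, and
$$8^{s_j}\cdot2(3/4)^j\le16\cdot2^{-0.38j}. \tag{11}$$

Consider a slot of level $d$ with region $R$. Let $P_R(x)$ be the number of its keys that equal the prefix of $x$. For $j\ge d$, let $L_{R,j}(x)$ be the number of its keys $u$ such that

- $u$ equals the prefix of $x$, and
- $x$ meets some key listed before $u$, and the lowest level of such a key is $j$.

Every key listed before $u$ has level at least $d$. Hence
$$1_R=P_R-\sum_{j\ge d}L_{R,j}. \tag{12}$$
The function $P_R$ has mean $2^{s_d-\ell_d}=2^{-d}$ and depends only on the first $\ell_d$ variables. The function $L_{R,j}$ is nonnegative. Because it is defined by the *lowest* level, it depends only on the first $\ell_j$ variables.

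We require three families of events.

1. *Each $Z_j$ has measure at most $2^{-j/4}$.* By (11) and Markov's inequality, this fails for a given $j$ with probability at most $16\cdot2^{-0.13j}$.

2. *For each slot of level $d$ and each $j\ge d$, the mean of $L_{R,j}$ is at most $2^{-d-j/4}$.* Conditional on the prefix of $x$ being equal to a specified random key, $x$ is still uniform and independent of the other keys. So (11) bounds the expectation of this mean by $2^{-d}\cdot16\cdot2^{-0.38j}$. The failure probability is at most $16\cdot2^{-0.13j}$. For a given $j$, there are at most $4j\,2^{0.02j}$ slots to consider.

3. *For each slot of level $d$ and each $U\ne\emptyset$, we have $|\hat P_R(U)|\le2^{-d-\beta d/4}$.* For $U\subseteq\{1,\dots,\ell_d\}$, the number $2^d\hat P_R(U)$ is the mean of $u^U$ over the $2^{s_d}$ keys of the slot. These are independent uniform signs. By Hoeffding's inequality, the failure probability is at most $2\exp(-2^{\beta d/2}/2)$. For a given $d$, there are at most $4^{d+s_d}$ pairs of a slot and a set $U$.

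In each family, the failure probabilities form a convergent series over the levels. For large $d_0$, their total is less than 1, whatever the value of $d_1$. Fix keys for which all the events hold. The first family gives (i).

We use the following estimate for the other two parts. If $p$ depends only on the first $\ell_j$ variables and all its coefficients are at most $a$ in absolute value, then
$$[p]\le a^\beta(1+r)^{2j}\le a^\beta\,2^{\beta^2j/8}. \tag{13}$$

For (ii), let $F_0^{(j)}$ be defined like $F_0$, using only the keys of level at most $j$. The difference $F_0^{(j)}-F_0^{(j-1)}$ depends on the first $\ell_j$ variables, is at most 1 in absolute value, and vanishes outside $Z_j$. Its coefficients are therefore at most $2^{-j/4}$ in absolute value. Since $F_0^{(d_0-1)}=\bar x_1$ and $[\bar x_1]\le2$, (13) gives
$$[F_0]\le2+\sum_{j\ge d_0}2^{-\beta j/4+\beta^2j/8}\le3$$
for large $d_0$.

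For (iii), consider a region $R$ of level $d$. By (12) and the last two families of events, $1_R-2^{-d}=\sum_{j\ge d}p_j$, where $p_j$ depends on the first $\ell_j$ variables and its coefficients are at most $2\cdot2^{-d-\beta j/4}$ in absolute value. By (13), $[p_j]\le2\cdot2^{-\beta d-\beta^2j/8}$. We sum these geometric series over $j\ge d$, and then over the distinct levels $d$ with $2^{-d}\le w$. For an absolute constant $K$, this gives
$$\max_U|\hat J(U)|\le Kw^{1+\beta/4},\qquad[J]\le Kw^{\beta+\beta^2/8}.$$
Since $\kappa<\beta^2/8<\beta/4$ and $w\le2^{-d_0}$, (iii) follows for large $d_0$. □
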